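\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\optm}{\mathrm{OPT}^-}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Round-Robin Guarantee for\\ Multiple Constrained Submodular Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents take turns picking items from a common pool, each trying to maximize a submodular function under a constraint of their own. The main theorem of Amanatidis, Birmpas, Lazos, Leonardi and Reiffenh\"auser states that a greedy agent with a monotone objective and a $p$-system constraint secures a $1/(n+p)$ fraction of the best value available on their first turn, whatever the others do. Its proof constructs a mapping from the items the agent misses to the items the agent picks. We give a short, self-contained proof that needs no mapping. After sorting the missed items once, by their marginal value with respect to the agent's final solution, we apply the textbook analysis of Round-Robin for additive values with $n-1+p$ in place of $n$. The same argument recovers the variants for cardinality constraints, envy-freeness and robust instances. For non-monotone objectives it gives the factor $4n+2p$ in place of $4n+4p+2$.
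\end{abstract}

\section{Introduction}
\label{sec:intro}

Taking turns is among the oldest ways of sharing, and for an agent with additive values it is easy to see why it works. The agent lists the available items from best to worst and cuts the list into blocks of $n$. After $r$ rounds at most $rn$ of these items are gone, so the agent's next pick is as good as any item of block $r+1$. Thus each pick is worth at least a $1/n$ fraction of a block.

\citet{ABLLR} study the same protocol in a much richer setting. Each agent $i$ has a submodular objective and must keep their solution independent in a $p_i$-system. Their main theorem (Theorem~3.1 there\footnote{We use the numbering of the expanded arXiv version.}) says that a greedy agent with a monotone objective obtains at least $\optm_i/(n+p_i)$, where $\optm_i$ is the best feasible value available on the agent's first turn. The argument above does not seem to apply, since the agent's ranking of the items changes with every pick, and a single pick may render any number of items infeasible.

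We show that it does apply, provided that one writes down the right list.

\smallskip
\noindent\textbf{Our Contribution.}
\begin{itemize}
\item \textbf{A short proof of the main theorem.} We prove the bound $\optm_i/(n+p_i)$ directly from the definitions (Theorem~\ref{thm:main}). The proof covers every $n\ge1$, every real $p_i\ge1$, arbitrary tie-breaking and arbitrary behavior of the other agents. The bound is tight for all $n$ and all integer $p_i$ (Example~\ref{ex:tight}).

\item \textbf{The companion results.} The guarantees of \citet{ABLLR} for cardinality constraints, feasible envy-freeness and robust instances follow by changing the length of the blocks (Theorems~\ref{thm:card}, \ref{thm:envy} and~\ref{thm:robust}).

\item \textbf{Non-monotone objectives.} Listing item--solution pairs instead of items gives $\optm_i/(4n+2p_i)$ for an agent who builds two greedy solutions. It also handles any larger number of solutions (Theorem~\ref{thm:nonmon}), a case that \citet{ABLLR} left open.
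\end{itemize}

\smallskip
\noindent\textbf{Technical Overview.}
An agent can miss an item because someone else takes it or because it becomes infeasible. After $r$ turns, at most $(n-1)r$ items of an optimal solution are lost in the first way and at most $p_ir$ in the second. These two counts appear in \citet{ABLLR}, and we use them too. The simplification lies in passing from counts to values.

The original proof asks \emph{when and why} each item was lost. It partitions the missed items into two families of sets indexed by rounds, bounds one family set by set and the other prefix by prefix, and treats the last round separately. Since many items can become infeasible at once, it then reassigns items to earlier picks, which is valid because greedy gains decrease over time. The result is a mapping with small preimages that respects marginal values (their Lemma~3.2).

We ask only how good the \emph{next pick} must be. Marginal values with respect to the final solution are fixed numbers, and they underestimate the marginal values on every turn. If at most $cr$ of the missed items are out of reach, then one of the best $cr+1$ is within reach. Each turn is therefore analyzed on its own. The partition, the reassignment, the mapping and the special last round all disappear, and we never compare the gains of two different turns.

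\smallskip
\noindent\textbf{Related Work.}
The additive argument above is folklore; it underlies, e.g., the round-robin share of \citet{CFS17}. Comparing greedy picks with a sorted independent set is also classical for matroids \citep{Gale68}. The bound on the number of infeasible items goes back to the work of \citet{Jenkyns76} and \citet{KH78} on additive objectives. For a single agent, Theorem~\ref{thm:main} is the $1/(p+1)$ guarantee of \citet{FNW78}. Later treatments of that case distribute the optimal solution among the greedy steps \citep{CCPV11,GRST10}, or track which of its items are discarded in each step \citep{FHK23}.

Round-Robin with submodular valuations and no constraints is studied by \citet{ABLLR23}, \citet{MSST22} and \citet{ACIS25}. With both competition and $p$-system constraints, the only earlier proof we know is that of \citet{ABLLR}. Building several greedy solutions at once to cope with non-monotonicity is an idea of \citet{AKS22} and \citet{Kuhnle19}, developed in general by \citet{FHK23}.

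\section{Preliminaries}
\label{sec:prelims}

Let $M$ be a set of $m\ge1$ items. For $f:2^M\to\mathbb{R}$, we write $A+x$ for $A\cup\{x\}$ and $f(x\,|\,A)$ for $f(A+x)-f(A)$. All objectives are non-negative and satisfy $f(\emptyset)=0$.

\begin{definition}
We call $f$ \emph{submodular} if $f(x\,|\,A)\ge f(x\,|\,S)$ whenever $A\subseteq S$ and $x\notin S$; equivalently, if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. We call it \emph{monotone} if $f(A)\le f(S)$ whenever $A\subseteq S$.
\end{definition}

Adding the items of $O\setminus S$ to $S$ one at a time shows that a submodular $f$ satisfies the standard inequality \citep{NWF78}
\begin{equation}\label{eq:sub}
f(O\cup S)-f(S)\le\sum_{x\in O\setminus S}f(x\,|\,S)\qquad\text{for all }O,S\subseteq M\,.
\end{equation}

\begin{definition}
Let $\I\subseteq2^M$ be nonempty and closed under taking subsets. Its members are called \emph{feasible}, and a \emph{basis} of $Y\subseteq M$ is a maximal feasible subset of $Y$. For a real $p\ge1$, the family $\I$ is a \emph{$p$-system} if $|B|\le p|A|$ whenever $A$ is a basis of a set $Y$ and $B$ is a feasible subset of $Y$.
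\end{definition}

As $B$ extends to a basis of $Y$, this is the usual requirement that any two bases of $Y$ have sizes within a factor $p$. Cardinality and matroid constraints are $1$-systems, and an intersection of $p$ matroids is a $p$-system.

\subsection{The Round-Robin Protocol and the Benchmark}

Each agent $i\in[n]$ has a submodular objective $f_i$ and a $p_i$-system $\I_i$. The protocol runs for $k$ rounds. In each round, agents $1,\dots,n$ have one turn each, in this order, on which they take one available item or pass. \citet{ABLLR} set $k=\lceil m/n\rceil$; we allow any integer $k\ge m/n$.

When agent $i$ holds the set $A$, an \emph{option} is an available item $x$ with $A+x\in\I_i$. The agent is \emph{greedy} if they always take an option maximizing $f_i(x\,|\,A)$, and pass only when they have no option. The \emph{gain} of a turn is the resulting increase in $f_i$. The gains add up to $f_i(S_i)$, where $S_i$ is the agent's final set. Nothing is assumed about how the other agents choose.

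The benchmark $\optm_i$ is the maximum of $f_i(O)$ over the sets $O\in\I_i$ that are entirely available on the first turn of agent $i$. We write $\opt_i$ for the maximum over all of $\I_i$.

\section{The Greedy Guarantee for Monotone Objectives}
\label{sec:monotone}

In this section $f_i$ is monotone, so all gains are non-negative. In the proofs we drop the subscript $i$.

\begin{theorem}[\citealp{ABLLR}, Theorem 3.1]\label{thm:main}
If agent $i$ is greedy, $f_i$ is monotone submodular and $\I_i$ is a $p_i$-system, then $f_i(S_i)\ge\optm_i/(n+p_i)$.
\end{theorem}

\begin{proof}
Let $O$ attain $\optm$ and put $c=n-1+p$. List the items of $O\setminus S$ as $o_0,o_1,\dots$ in non-increasing order of the weights $w_j=f(o_j\,|\,S)$, and set $w_j=0$ past the end of the list.

Consider the agent's turn $r+1$, where $0\le r<k$. The agent holds a set $A\subseteq S$ with $|A|\le r$, and the others have taken at most $(n-1)r$ listed items. Let $B$ be the set of listed items $x$ with $A+x\notin\I$. Then $A$ is a basis of $A\cup B$ and $B\subseteq O$ is feasible, so $|B|\le pr$. Hence all but at most $cr$ listed items are options.

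It follows that this turn gains at least $w_{\lfloor cr\rfloor}$. Indeed, if this weight is positive, then some $o_j$ with $j\le\lfloor cr\rfloor$ is an option, and $f(o_j\,|\,A)\ge w_j\ge w_{\lfloor cr\rfloor}$ by submodularity.

The list has at most $m\le ck$ entries. Using \eqref{eq:sub} and cutting $[0,ck)$ into $k$ blocks of length $c$, we get
\[
f(O)-f(S)\;\le\;\sum_j w_j\;=\;\int_0^{ck}w_{\lfloor z\rfloor}\,dz\;\le\;c\sum_{r=0}^{k-1}w_{\lfloor cr\rfloor}\;\le\;c\,f(S)\,.\qedhere
\]
\end{proof}

The integral is there only to allow non-integer $p$. For integer $p$, that step reads $\sum_jw_j\le c\,(w_0+w_c+w_{2c}+\cdots)$. This completes the proof of the main theorem; the rest of the paper concerns its tightness and its variants.

\begin{example}\label{ex:tight}
Let $p$ be a positive integer and $M=\{u,v,y_1,\dots,y_{n-1},z_1,\dots,z_p\}$. Agent $1$ has the objective
\[f_1(X)=\min\{1,|X\cap\{u,v\}|\}+|X\setminus\{u,v\}|\,,\]
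and a set is feasible unless it contains both $u$ and some $z_j$. This constraint is an intersection of $p$ partition matroids. All singletons have value $1$, so a greedy agent $1$ may start with $u$. If the others then take $y_1,\dots,y_{n-1}$, the only option left is $v$, and $f_1(S_1)=1$. However, $M\setminus\{u\}$ is feasible and has value $n+p$. \qed
\end{example}

The last two paragraphs of the proof of Theorem~\ref{thm:main} apply to any list $L\subseteq M\setminus S$ and any $c>0$ such that
\begin{itemize}
\item[(a)] on turn $r+1$, for every $0\le r<k$, all but at most $cr$ entries of $L$ are options;
\item[(b)] $|L|\le ck$.
\end{itemize}
They show that the total weight of the list is at most $c$ times the total gain:
\begin{equation}\label{eq:list}
\sum_{x\in L}f(x\,|\,S)\le c\,f(S)\,.
\end{equation}
If the agent ever passes, then (b) follows from (a), because there are no options on that turn. Each remaining result is obtained by choosing $L$ and $c$.

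\begin{theorem}[\citealp{ABLLR}, Theorem 3.3]\label{thm:card}
If $n\ge2$ and the greedy agent $i$ has a cardinality constraint, then $f_i(S_i)\ge\optm_i/n$.
\end{theorem}

\begin{proof}
Let $q$ be the cardinality bound. Take $L=O\setminus S$ as before and $c=n-1$. If the agent holds fewer than $q$ items on turn $r+1$, then only the at most $(n-1)r$ listed items taken by others fail to be options. Otherwise $|L|\le q\le r\le cr$. This gives (a). If the agent never passes, then $|L|\le m-k\le(n-1)k$, which gives (b). Now combine \eqref{eq:sub} and \eqref{eq:list}.
\end{proof}

\subsection{Implications for Constrained Fair Division}

Let $S_j$ be the set of items taken by an agent $j\ne i$. Let $S_j'$ be $S_j$ if $j>i$, and $S_j$ without its first item (if any) if $j<i$. The next theorem gives approximate feasible envy-freeness, up to one item towards agent $j$ and without any removal towards the unallocated items.

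\begin{theorem}[cf.\ \citealp{ABLLR}, Theorems 3.4 and 3.5]\label{thm:envy}
Let agent $i$ be greedy and let $O\in\I_i$.
\begin{enumerate}
\item If $O\subseteq S_j'$, then $f_i(S_i)\ge f_i(O)/(p_i+2)$. Under a cardinality constraint, $f_i(S_i)\ge f_i(O)/2$.
\item If no item of $O$ is allocated and agent $i$ passes on some turn, then $f_i(S_i)\ge f_i(O)/(p_i+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L=O$. In part 1, at most $r$ listed items are taken before turn $r+1$. So (a) holds with $c=p+1$ and, under a cardinality constraint, with $c=1$ as in the previous proof. Moreover, $|L|\le k$ gives (b). In part 2 no listed item is ever taken, so (a) holds with $c=p$, and the pass gives (b). In each case apply \eqref{eq:sub} and \eqref{eq:list}.
\end{proof}

The pass required in part 2 is guaranteed if the protocol continues until everyone passes. It cannot simply be dropped: if $m=n\ge4$, $k=1$, $f_i(X)=|X|$, all sets are feasible and the other agents pass, then agent $i$ gets one item while $n-1$ remain.

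\subsection{Guarantees for Robust Instances}

Following \citet{ABLLR}, we say that the instance remaining on the first turn of agent $i$ is \emph{$(a,\beta)$-robust} for $i$ if the available items contain disjoint sets $O_1,\dots,O_a\in\I_i$ of average value at least $\opt_i/\beta$.

\begin{theorem}[\citealp{ABLLR}, Theorem 3.8]\label{thm:robust}
If this instance is $(\gamma n,\beta)$-robust for the greedy agent $i$, then $\opt_i\le\beta(p_i+1+1/\gamma)f_i(S_i)$. Under a cardinality constraint, $\opt_i\le\beta\max\{2,1+1/\gamma\}f_i(S_i)$.
\end{theorem}

\begin{proof}
Put $a=\gamma n$ and $L=(O_1\cup\dots\cup O_a)\setminus S$. Counting the infeasible items of each $O_h$ separately gives (a) with $c=n-1+ap$, and (b) holds because $c\ge n$. Under a cardinality constraint we have $|L|\le aq$, so the proof of Theorem~\ref{thm:card} gives (a) and (b) with $c=\max\{n-1,a\}$. By \eqref{eq:sub} and \eqref{eq:list}, $\sum_hf(O_h)\le(a+c)f(S)$. Dividing by $a$ yields both claims.
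\end{proof}

\section{Handling Non-Monotone Objectives}
\label{sec:nonmonotone}

Now the agent builds $\ell\ge2$ disjoint solutions, still taking at most one item per turn. If the current solutions are $A^1,\dots,A^\ell$, an \emph{option} is a pair $(x,t)$ such that $x$ is available, $A^t+x\in\I_i$ and $f_i(x\,|\,A^t)\ge0$. A \emph{simultaneous greedy} agent chooses an option maximizing the gain $f_i(x\,|\,A^t)$ and adds $x$ to $A^t$, passing if there is no option. Let $S^1_i,\dots,S^\ell_i$ be the final solutions.

For $\ell=2$ this is the policy of \citet{ABLLR}, except that negative gains are refused, as they are by \citet{FHK23}.\footnote{Some such rule is necessary. Let $n=1$, let $f(X)$ count the arcs among $u_1\to v_1$ and $u_2\to v_2$ that leave $X$, and forbid the pairs $\{u_1,v_2\}$ and $\{u_2,v_1\}$. An agent who accepts negative gains may put $u_1$ and $u_2$ in different solutions. They then end with $\{u_1,v_1\}$ and $\{u_2,v_2\}$, both of value $0$, while the optimum is $2$.}

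\begin{theorem}\label{thm:nonmon}
Let agent $i$ be simultaneous greedy, and let $O_1,\dots,O_a\in\I_i$, $a\ge1$, be disjoint and available on their first turn. Then
\[
\max_{t\in[\ell]}f_i(S_i^t)\;\ge\;\frac{\ell-1}{\ell\,\big(\ell n-1+a(p_i+1)\big)}\sum_{h=1}^af_i(O_h)\,.
\]
In particular, for $\ell=2$ the better solution has value at least $\optm_i/(4n+2p_i)$.
\end{theorem}

\begin{proof}
Put $c=\ell n-1+ap$. List all pairs $(x,t)$ with $x\in O_1\cup\dots\cup O_a$ whose weight $f(x\,|\,S^t)$ is positive. For such a pair $x\notin S^t$, so on every turn $f(x\,|\,A^t)$ is at least its weight. On turn $r+1$ we have $\sum_t|A^t|\le r$, and a listed pair $(x,t)$ is an option unless
\begin{itemize}
\item another agent has taken $x$, which excludes at most $\ell(n-1)r$ pairs;
\item $x$ lies in one of the agent's other solutions, which excludes at most $(\ell-1)r$ pairs; or
\item $A^t+x\notin\I$, which excludes at most $p|A^t|$ pairs for each $t$ and each $O_h$, hence at most $apr$ in all.
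\end{itemize}
Thus (a) holds. So does (b), as there are at most $\ell m\le ck$ pairs. The gains are non-negative and add up to $V=\sum_tf(S^t)$. As in the proof of Theorem~\ref{thm:main}, the total weight of the list is therefore at most $cV$, and \eqref{eq:sub} gives
\[
\sum_{h=1}^a\sum_{t=1}^\ell f(O_h\cup S^t)\le(a+c)V\le(a+c)\,\ell\max_tf(S^t)\,.
\]
It remains to use the known inequality $\sum_tf(O\cup S^t)\ge(\ell-1)f(O)$ \citep[see][]{FHK23} for each $O=O_h$. To verify it, let $U_t=O\cup S^1\cup\dots\cup S^t$. Since the solutions are disjoint, submodularity gives $f(U_{t-1})+f(O\cup S^t)\ge f(U_t)+f(O)$. Sum over $t=2,\dots,\ell$ and use $f(U_\ell)\ge0$.
\end{proof}

With $\ell=2$, the factor $4n+2p_i$ improves on the $4n+4p_i+2$ of \citet[Theorem~5.1]{ABLLR}, and it extends their factor $4n+2$ for cardinality constraints (Theorem~5.4) to all matroids. For $(\gamma n,\beta)$-robust instances we get $2\beta(p_i+1+2/\gamma)$ in place of their $2\beta(2p_i+1+2/\gamma)$ (Theorem~5.9). Finally, taking $a=1$ and $\ell=1+\lceil\sqrt{1+p_i/n}\,\rceil$ gives the factor
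\[
\frac{\ell(\ell n+p_i)}{\ell-1}=2n+p_i+(\ell-1)n+\frac{n+p_i}{\ell-1}\le p_i+3n+2\sqrt{n(n+p_i)}\,.
\]
So additional solutions improve the guarantee when $p_i$ is large compared to $n$, as those authors suspected.

\section{Discussion and Open Questions}
\label{sec:discussion}

For a greedy agent with a monotone objective, the factor $n+p$ splits as $(n-1)+p+1$. Competitors and the constraint together determine the length $n-1+p$ of a block, and the last unit is the cost of measuring items against the final solution. Example~\ref{ex:tight} shows that all three losses can occur together. We have not revisited the hardness result of \citet{ABLLR}, nor their maximin share and randomized protocols. Two questions seem natural.

\noindent\textit{Tightness without monotonicity.} Is $4n+2p$ the exact worst-case factor for two simultaneous greedy solutions?

\noindent\textit{Other policies.} Example~\ref{ex:tight} concerns only the greedy policy. What is the best fraction of $\optm_i$ that a polynomial-time policy can secure against arbitrary competitors, already under a single matroid constraint?

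\end{document}
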